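# The Price of Single-Level Optimization in Feature Map Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural architecture search (NAS) usually fits weights on one part of the data and picks the architecture on another. Khodak et al. (2020) used feature map selection to justify this bilevel approach, but gave no lower bound for the single-level alternative. We determine how large the advantage can be.

Suppose features have norm at most one, and bilevel optimization uses $n$ training examples, $n$ validation examples and regularization $\lambda\in[\frac12,\sqrt n]$. Give the single-level method $N\ge2n$ examples and set $\kappa=n/(\lambda N)$. In the worst case, the best data-independent regularizer trails bilevel optimization in expected risk by $\sqrt\kappa$ for the hinge loss and by $\kappa^{2/3}+\sqrt{\kappa/\lambda}$ for the square loss. The lower bounds need only two feature maps, and an $\ell_2$ penalty attains them.

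Letting the regularizer depend on the unlabeled inputs and their distribution leaves the hinge rate unchanged. For the square loss with constant $\lambda$ and predictions that are bounded with high probability, it improves the rate from $\sqrt{n/N}$ to $n/N$. All rates hold up to logarithmic factors and an additive term of order $n^{-1/2}$.

## 1. Introduction

Many NAS methods optimize weights and architectures on separate data (Liu et al., 2019), while others minimize a single objective over both (Xie et al., 2019). Khodak et al. (2020) study this choice in *feature map selection*, where an architecture is a fixed representation passed to a linear model. They prove excess risk bounds for the bilevel problem and argue that joint empirical risk minimization (ERM) must pay for the most complex configuration.

Upper bounds cannot establish such a separation. Indeed, with normalized features and a bounded Lipschitz loss, joint ERM over a ball of the right radius attains the rate in their Corollary 3.1, by a Rademacher bound and a union bound over configurations.

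We therefore compare the two approaches on the same distribution and ask how large the difference can be. For normalized features and the hinge or square loss, we show that no label-independent regularizer makes single-level optimization as good as bilevel optimization on every distribution. We also show that the deficit can be removed with more data. For data-independent regularizers we determine how much is needed, up to logarithmic factors and down to accuracy of order $n^{-1/2}$.

### 1.1 Background

We are given $K$ feature maps $\phi_c:\mathcal X\to\mathbb R^d$ with $\|\phi_c(x)\|\le1$. The dimension $d$ is unrestricted. A hypothesis $h=(w,c)$ predicts $h(x)=\langle w,\phi_c(x)\rangle$, and $H$ is the set of all hypotheses. We consider the hinge loss $\ell(z,y)=(1-yz)_+$ with $y\in\{\pm1\}$ and the square loss $\ell(z,y)=(z-y)^2$ with $y\in[-1,1]$. Write $\ell_{\mathcal D}$ for population risk and $\ell_S$ for average loss on a sample $S$. The *excess risk* of $h$ is $\ell_{\mathcal D}(h)-\inf_H\ell_{\mathcal D}$.

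Given independent samples $T,V\sim\mathcal D^n$, bilevel optimization returns $h_{\rm bi}=(w_{\hat c}(T),\hat c)$, where

$$\hat c\in\arg\min_c\ \ell_V(w_c(T),c),\qquad w_c(T)=\arg\min_{w}\ \lambda\|w\|^2+\sum_{(x,y)\in T}\ell(\langle w,\phi_c(x)\rangle,y).\tag{1}$$

We assume throughout that $n\ge2$ and $\frac12\le\lambda\le\sqrt n$. The lower end is the value in the experiments of Khodak et al. (2020). The upper end corresponds to a coefficient of $1/\sqrt n$ against the average loss, as in the results behind their corollaries.

### 1.2 Limitations and Questions

The closest earlier result is due to Kearns et al. (1997). They consider model selection rules that combine training error with a complexity index, and show that each has constant additional error on one of two problems. Their penalty sees neither the hypothesis itself nor the inputs. Arlot (2008) proves that penalties depending on a model only through its dimension lose a constant factor in heteroscedastic regression. Lecué (2007) proves lower bounds for penalized ERM over a finite dictionary with small penalties. On the positive side, hold-out selection is known to adapt to noise conditions (Blanchard and Massart, 2006).

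These results leave two questions. Can a regularizer designed for the search space, and free to depend on the weights and the unlabeled data, replace the validation set? If not, how much extra data does it need?

## 2. Single-Level Rules: A Setting for the Comparison

A single-level method receives one sample $S\sim\mathcal D^N$ with $N\ge2n$. Thus it has at least as much data as (1).

**Definition 2.1** *A **criterion** is a set $H_0\subseteq H$ together with a function $G:\mathbb R_+\times H_0\to\mathbb R$ that is strictly increasing in its first argument. A **single-level rule** chooses a criterion and outputs*

$$\hat h\in\arg\min_{h\in H_0}\ G(\ell_S(h),h),$$

*where a minimizer must exist and ties may be broken in any measurable way. The rule is **fixed** if the criterion depends only on the feature maps, on $n,N,\lambda$, and on a random seed. It is **input-dependent** if the criterion may also depend on the inputs $x_1,\dots,x_N$ and on the marginal distribution of $x$.*

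Fixed rules include all data-independent constraints and penalties $R(w,c)$, convex or not. The **$\ell_2$ rule** is the one that minimizes $\ell_S(w,c)+\mu\|w\|^2$. Input-dependent rules also allow log-determinant, effective-dimension and Rademacher penalties computed from the inputs. The definition excludes penalties estimated from the labels, since validation is itself such a penalty.

**Definition 2.2** *The **gap** of a rule on $\mathcal D$ is $\mathbb E\,\ell_{\mathcal D}(\hat h)-\mathbb E\,\ell_{\mathcal D}(h_{\rm bi})$.*

Our bounds use the quantities

$$\kappa=\frac{n}{\lambda N},\qquad \tilde\kappa=\frac{n}{(\lambda+\log n)N}\ge\frac{\kappa}{1+2\log n},\qquad L=\log(KN).$$

The symbols $\gamma$ and $C$ denote positive absolute constants, and $\lesssim$ hides such a constant.

## 3. Generalization Gaps for the Single-Level Problem

For the hinge loss, the $\ell_2$ rule is nearly optimal even among input-dependent rules.

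**Theorem 3.1** *Let $\ell$ be the hinge loss.*

*(a) For some $\mu$ depending only on $n,N,\lambda,K$, the $\ell_2$ rule has gap $\lesssim\sqrt{L\kappa}$ for all feature maps and distributions.*

*(b) There are two feature maps for which every input-dependent rule has gap at least $\gamma\sqrt{\tilde\kappa}-C/\sqrt n$ on some distribution.*

The lower bound couples two samples. A pattern that is signal in the first appears by chance in the second, where it fits even better. A rule that accepts the pattern in the first sample cannot prefer a simpler model in the second.

For the square loss the answer has two regimes.

**Theorem 3.2** *Let $\ell$ be the square loss.*

*(a) For some $\mu$ depending only on $n,N,\lambda,K$, the $\ell_2$ rule has gap $\lesssim(L\kappa)^{2/3}+L\sqrt{\kappa/\lambda}$ for all feature maps and distributions.*

*(b) There are two feature maps for which every fixed rule has gap at least $\gamma\big(\kappa^{2/3}+\sqrt{\kappa/\lambda}\big)-C/\sqrt n$ on some distribution.*

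Here is the intuition for the two terms. Competing with a predictor of squared norm $\tau n/\lambda$ costs a fixed rule about $\sqrt{\tau\kappa}$. Ridge regression normally shrinks such a predictor by a fraction $\tau$, which costs the bilevel method $\tau^2$. The largest difference between these costs is of order $\kappa^{2/3}$. However, high-dimensional noise on selected examples lets ridge regression partly memorize them, lowering their influence by about $1/\lambda$. This can cancel the shrinkage when $\tau\approx1/\lambda$, which gives the second term.

To bound the gap of input-dependent rules from above, we use a version of the bounded-loss hypothesis of Khodak et al. (2020).

**Assumption 3.1** *For every $c$ and a fresh input $x$, $\Pr_{T,x}\big(|\langle w_c(T),\phi_c(x)\rangle|>2\big)\le(KN)^{-10}$.*

**Theorem 3.3** *Let $\ell$ be the square loss.*

*(a) For any feature maps, some input-dependent rule has gap $\lesssim nL/N+\sqrt{L/N}$ on every distribution satisfying Assumption 3.1.*

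*(b) There are two feature maps for which every input-dependent rule has gap at least $\gamma\tilde\kappa-C/\sqrt n$ on some distribution satisfying Assumption 3.1.*

The leading terms match up to logarithms when $\lambda=O(\log n)$. For larger $\lambda$ they differ by a factor of about $\lambda$, which we do not resolve. The distributions in Theorem 3.2(b) also satisfy Assumption 3.1. So for constant $\lambda$, on this class of distributions, access to the inputs improves the rate from $\sqrt{n/N}$ to $n/N$.

### 3.1 Consequences for Feature Map Selection

First suppose both approaches have the same amount of data.

**Corollary 3.1** *Let $N=2n$ with $n$ sufficiently large. For the hinge loss there are two feature maps such that every input-dependent rule has expected excess risk $\gtrsim(\lambda+\log n)^{-1/2}$ on a distribution where bilevel optimization has expected excess risk at most $6/\sqrt n$. For the square loss there are two feature maps such that every fixed rule has, on some distribution, gap $\gtrsim1$ if $\lambda=\frac12$ and gap $\gtrsim n^{-1/3}$ if $\lambda=\sqrt n$.*

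The theorems also give the ratio $N/n$ that is necessary and sufficient to reduce the worst-case gap to $\varepsilon$. The table ignores logarithmic factors. It applies when $\varepsilon\gg n^{-1/2}$ and the listed ratio is large.

| Loss | Rules | $N/n$ |
|---|---|---|
| hinge | fixed or input-dependent | $1/(\lambda\varepsilon^2)$ |
| square | fixed | $1/(\lambda\varepsilon^{3/2})+1/(\lambda^2\varepsilon^2)$ |
| square, with constant $\lambda$ and Assumption 3.1 | input-dependent | $1/\varepsilon$ |

In particular, at constant accuracy the bilevel approach saves at most a polylogarithmic factor in data.

### 3.2 Version Entropy and General Search Spaces

A similar limit holds beyond linear models. Let $H$ be any search space with any inner objective, and let $h_{\rm bi}$ minimize validation loss over the inner minimizers of all configurations. Khodak et al. (2020) define the *version entropy* at scale $\varepsilon$ as the logarithm of the $L^\infty$ covering number of this set of inner minimizers. Relabeling unlabeled data in all possible ways, as in Hopkins et al. (2022), gives the following.

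**Proposition 3.1** *Suppose there are $2\le|\mathcal Y|<\infty$ labels. Suppose the loss is 1-Lipschitz in the prediction and takes values in $[0,B]$ on all inner minimizers. If the version entropy at scale $\varepsilon$ is at most $\Lambda$ for every training set of size $n$, then some input-dependent rule has gap $\lesssim\varepsilon+B\sqrt{(n\log|\mathcal Y|+\Lambda)/N}$ on every distribution.*

The rule is not computationally efficient. It shows that uniformly small version entropy, which supports the bilevel guarantee, also limits the bilevel advantage. By Theorem 3.1(b) with $\lambda=\frac12$, the term $\sqrt{n/N}$ is necessary even when $\Lambda\le\log2$, up to a logarithmic factor and an additive $O(n^{-1/2})$.

## 4. Conclusion

For normalized features and the hinge or square loss, the train-validation split has a worst-case benefit that no label-independent regularizer reproduces. Against fixed rules we have determined its size up to logarithmic factors and an additive $O(n^{-1/2})$. Our lower bounds concern exact minimization over the original search space, so they do not cover early stopping or relaxations that output mixtures of feature maps. The rate of input-dependent rules for the square loss with large $\lambda$ also remains open.

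## References

Sylvain Arlot. Choosing a penalty for model selection in heteroscedastic regression. arXiv:0812.3141, 2008.

Peter L. Bartlett, Philip M. Long, Gábor Lugosi, and Alexander Tsigler. Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences*, 117(48), 2020.

Gilles Blanchard and Pascal Massart. Discussion of "Local Rademacher complexities and oracle inequalities in risk minimization." *Annals of Statistics*, 34(6), 2006.

Max Hopkins, Daniel M. Kane, Shachar Lovett, and Gaurav Mahajan. Realizable learning is all you need. In *Conference on Learning Theory*, 2022.

Michael Kearns, Yishay Mansour, Andrew Y. Ng, and Dana Ron. An experimental and theoretical comparison of model selection methods. *Machine Learning*, 27:7–50, 1997.

Mikhail Khodak, Liam Li, Nicholas Roberts, Maria-Florina Balcan, and Ameet Talwalkar. A simple setting for understanding neural architecture search with weight-sharing. In *7th ICML Workshop on Automated Machine Learning*, 2020.

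Guillaume Lecué. Suboptimality of penalized empirical risk minimization in classification. In *Conference on Learning Theory*, 2007.

Wee Sun Lee, Peter L. Bartlett, and Robert C. Williamson. The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 44(5), 1998.

Hanxiao Liu, Karen Simonyan, and Yiming Yang. DARTS: Differentiable architecture search. In *International Conference on Learning Representations*, 2019.

Eric Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies*, 66(1), 1999.

Ingo Steinwart and Andreas Christmann. *Support Vector Machines*. Springer, 2008.

Joel A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2), 2015.

Sirui Xie, Hehui Zheng, Chunxiao Liu, and Liang Lin. SNAS: Stochastic neural architecture search. In *International Conference on Learning Representations*, 2019.

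## Appendix A. Lower Bounds

Each lower bound has the form $\gamma r-C/\sqrt n$ for some rate $r$. If this is not positive, two zero feature maps prove the claim, since their gap is zero. We choose $C$ last, so we may assume that $r\sqrt n$ exceeds any absolute constant we need. In every coupling, all runs of the rule share one random seed.

### A.1 Settings and Main Tools

The first lemma is the only property of single-level rules that we use. It is a form of the monotonicity condition of Maskin (1999). Kearns et al. (1997) also argue by comparing one criterion on two problems.

**Lemma A.1** *Suppose one criterion is minimized by $h$ on $S$ and by $h'$ on $S'$. Then $\ell_{S'}(h)<\ell_S(h)$ and $\ell_S(h')\le\ell_{S'}(h')$ cannot both hold.*

**Proof** Otherwise
$$G(\ell_{S'}(h),h)<G(\ell_S(h),h)\le G(\ell_S(h'),h')\le G(\ell_{S'}(h'),h'),$$
contradicting the optimality of $h'$. ∎

**Lemma A.2** *Let $K=2$ and $h_c=(w_c(T),c)$. If the loss of each $h_c$ on a fresh example has second moment at most $M^2$, then $\mathbb E\ell_{\mathcal D}(h_{\rm bi})\le\min_c\mathbb E\ell_{\mathcal D}(h_c)+2M/\sqrt n$.*

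**Proof** For either $c$ we have $\ell_{\mathcal D}(h_{\rm bi})\le\ell_{\mathcal D}(h_c)+\sum_{c'}|\ell_V(h_{c'})-\ell_{\mathcal D}(h_{c'})|$. Each summand has expectation at most $M/\sqrt n$. ∎

Both lower bounds for input-dependent rules use the following construction.

**Setting A.1** *Fix a sufficiently large absolute constant $C_0$ and put*
$$m=\Big\lfloor\frac{n}{C_0(\lambda+\log n)}\Big\rfloor,\qquad\rho=\sqrt{m/N}.$$
*The inputs are $m$ cells, each of probability $1/(3m)$, and two points $P,Q$, each of probability $1/3$. Draw $N$ inputs and give an independent fair sign to each one that falls in a cell. Let $N_j$ be the number of inputs in cell $j$ and $Z_j$ the sum of their signs. Let $\sigma_j=\operatorname{sign}Z_j$, using a fair coin if $Z_j=0$.*

By the convention above, $m$ exceeds any constant we need and $\rho^2\asymp\tilde\kappa$. Given the inputs, $\sigma$ is uniform on $\{\pm1\}^m$. It is therefore independent of the inputs.

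**Lemma A.3** *In Setting A.1, with probability at least $0.9$,*
$$\max_jN_j\le\frac{2N}{3m},\qquad\|Z\|_2\le4\sqrt N,\qquad\|Z\|_1\ge\frac{N\rho}4.$$

**Proof** Let $k=N/(3m)\ge\frac23C_0\log n$. By a Chernoff bound, the first inequality fails with probability at most $me^{-k/3}\le0.03$. Since $\mathbb E\|Z\|_2^2=N/3$, the second fails with probability at most $1/48$.

We have $\mathbb EZ_j^2=k$ and $\mathbb EZ_j^4\le k+3k^2\le4k^2$, so Hölder's inequality gives $\mathbb E|Z_j|\ge\sqrt k/2$. Hence $\mathbb E\|Z\|_1\ge0.28N\rho$. Replacing one example changes $\|Z\|_1$ by at most 2, so its variance is at most $N$. By Chebyshev's inequality the third inequality fails with probability $O(1/m)$. ∎

### A.2 Proof of Theorem 3.1(b)

**The instance.** In Setting A.1, let $\phi_1(j)=e_j$, $\phi_1(P)=e_0$ and $\phi_1(Q)=0$. Let $\phi_2$ equal $e_0$ at $Q$ and zero elsewhere. With $\eta=\rho/8$, define distributions by their conditional means $\mathbb E[y\mid x]$:

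| | cell $j$ | $P$ | $Q$ |
|---|---|---|---|
| $\mathcal A_\sigma$ | $\sigma_j/4$ | $1/4+\eta$ | $1/2$ |
| $\mathcal B$ | $0$ | $1/2-\eta$ | $1/2$ |

At a point with conditional mean $\beta$, the least hinge risk is $1-|\beta|$. So the best risk of map 2 is always $5/6$. The best risk of map 1 is $5/6-\eta/3$ under $\mathcal A_\sigma$ and $5/6+\eta/3$ under $\mathcal B$. The optimum $h_\sigma$ under $\mathcal A_\sigma$ uses map 1 with $w_0=1$ and $w_j=\sigma_j$.

**The coupling.** Complete the draw in Setting A.1 to a sample $S'\sim\mathcal B^N$. Let $S$ have the same inputs, the same labels at $Q$, and fresh labels from $\mathcal A_\sigma$ elsewhere. Given $\sigma$, we have $S\sim\mathcal A_\sigma^N$. The inputs and their marginal agree, so the rule uses the same criterion on both samples.

The average $\ell_S(h_\sigma)$ has mean $5/6-\eta/3$ and variance at most $1/N$. Also
$$\ell_{S'}(h_\sigma)=\Big(1-\frac1N\sum_{i:x_i=P}y_i'\Big)-\frac{\|Z\|_1}N,$$
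where the term in parentheses has mean $5/6+\eta/3$ and variance at most $1/N$. Thus, with probability at least $0.88$, the event of Lemma A.3 holds and
$$\ell_S(h_\sigma)-\ell_{S'}(h_\sigma)\ge\frac\rho4-\frac{2\eta}3-\frac{20}{\sqrt N}\ge\frac\rho{12}.\tag{2}$$

**The single-level rule.** On this event, suppose the outputs $h$ on $S$ and $h'$ on $S'$ both have excess risk at most $\rho/300$ under their respective distributions. Then $h$ uses map 1 and $h'$ uses map 2. In particular, $\ell_S(h')=\ell_{S'}(h')$.

When $|\beta|\in[\frac14,\frac12]$, predicting $z$ has conditional excess risk at least $|z-\operatorname{sign}\beta|/4$. Hence $\mathbb E_x|h(x)-h_\sigma(x)|\le\rho/75$. Every input has empirical frequency at most three times its probability. So on either sample, the average losses of $h$ and $h_\sigma$ differ by at most $\rho/25$. With (2) this gives $\ell_{S'}(h)<\ell_S(h)$, contradicting Lemma A.1.

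The two expected excess risks therefore sum to at least $0.88\rho/300$. Under $\mathcal B$ or some $\mathcal A_\sigma$, the rule has expected excess risk at least $\rho/700$.

**The bilevel method.** The inner problem separates over coordinates. Each weight is the sum of the labels at the corresponding input, divided by $2\lambda$ and clipped to $[-1,1]$. All losses are thus at most 2.

Each input on which the better map is nonzero has probability $p\ge1/(3m)$ and conditional mean $|\beta|\ge1/4$. Its label sum, multiplied by $\operatorname{sign}\beta$, has mean at least $np/4$ and variance at most $np$. Since $np\ge C_0(\lambda+\log n)/3$, Bernstein's inequality shows that this quantity is at least $np/8\ge2\lambda$ except with probability $n^{-2}$. There are at most $n$ such inputs, so the better map is trained to exact optimality with probability at least $1-1/n$.

By Lemma A.2, the bilevel expected excess risk is at most $2/n+4/\sqrt n\le6/\sqrt n$. This proves Theorem 3.1(b) and the hinge part of Corollary 3.1. ∎

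### A.3 Proof of Theorem 3.2(b)

For a small absolute constant $\gamma_0\le1/6$, chosen below, put
$$t=\gamma_0\kappa^{1/3},\quad\tau=\frac1{1+4\lambda}+t,\quad s^2=\frac{4\lambda}{\tau n},\quad\rho=\frac1{s\sqrt N}=\frac{\sqrt{\tau\kappa}}2,\quad\eta=\frac\rho{200}.$$
Since $\kappa\le1$ and $\lambda\ge\frac12$,
$$\tfrac12\max\Big\{\sqrt{\gamma_0}\,\kappa^{2/3},\ \sqrt{\kappa/(6\lambda)}\Big\}\le\rho\le0.36.\tag{3}$$
We may assume that $\rho\sqrt N$ is large. In particular $s\le\frac12$ and $N$ is large.

**The instance.** An input is a pair of vectors in the unit ball of $\mathbb Re_0\oplus\mathbb R^d$, and $\phi_1,\phi_2$ return its two components. We take $d$ large in terms of $n,N,\lambda$.

To draw an example, choose independently a uniform type in $\{1,2,3,4\}$, a uniform $\zeta\in[0,1]$, and a uniform noise vector $g\in\{\pm1/(2\sqrt d)\}^d$. For $v\in\mathbb R^d$ with $\|v\|=s$ and for $\beta\in\{0,1\}$, the pair $(\phi_1,y)$ is:

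| type | $\mathcal A_v$ | $\mathcal B_\beta$ |
|---|---|---|
| 1 | $(v+g,\ 0)$ | $(g,\ -\beta)$ |
| 2 | $(v,\ 1)$ | $(0,\ 1-\beta)$ |
| 3 | $(0,\ 1)$ | $(g,\ 1)$ |
| 4 | $(e_0\mathbf 1\{\zeta\le\frac14+4\eta\},\ 1)$ | $(e_0\mathbf 1\{\zeta\le\frac34-4\eta\},\ 1)$ |

In all cases $\phi_2=e_0$ if the type is 4 and $\zeta\le\frac34$, and $\phi_2=0$ otherwise.

Write $w=(w_0,u)$, $a=\langle u,v\rangle$ and $\omega=\|u\|^2/(4d)$. Map 2 always has risk $\frac9{16}+\frac3{16}(1-w_0)^2$. Map 1 has risk at least $\frac9{16}+\eta$ under $\mathcal B_\beta$. Under $\mathcal A_v$ its risk is
$$\tfrac9{16}-\eta+\tfrac12\big(a-\tfrac12\big)^2+\tfrac\omega4+\big(\tfrac1{16}+\eta\big)(1-w_0)^2.\tag{4}$$
In this proof we measure excess risk from $\frac9{16}-\eta$ under $\mathcal A_v$ and from $\frac9{16}$ under $\mathcal B_\beta$. It is then nonnegative, and the choice of reference does not affect the gap.

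**The coupling.** Fix an odd $k\in[N/10,N/8]$. Draw independent noise vectors $g_1',\dots,g_N'$ and set
$$W=\sum_{j\le k}g_j'\ne0,\qquad v=sW/\|W\|.$$
Independently, draw $N$ types, their values of $\zeta$, and noise vectors for the examples of type 1. Use these to form $S$ according to $\mathcal A_v$ and $S_\beta$ according to $\mathcal B_\beta$. In $S_\beta$, the $j$th example of type 3 uses $g_j'$. Then $S_\beta\sim\mathcal B_\beta^N$, and $S\sim\mathcal A_v^N$ given $v$. A fixed rule uses the same criterion on all three samples.

Let $N_1,N_2,N_3$ count the first three types. Let $N_*$ count the examples of type 4 with $\frac14+4\eta<\zeta\le\frac34-4\eta$, so that $\mathbb EN_*=N(\frac18-2\eta)$. Consider the event that

- $N_2\le N_1$;
- each of $N_1,N_2,N_3,N_*$ is within $10\sqrt N$ of its mean;
- $\sqrt N/9\le\|W\|\le\sqrt N/4$.

The first condition has probability at least $\frac12$ by symmetry. The second fails with probability at most $0.01$ by Chebyshev's inequality. So does the third for large $d$, because $\|W\|^2\to k/4$ in probability as $d\to\infty$. The event thus has probability at least $0.48$, and on it $N_3\ge k$.

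Let $h$ be the output on $S$, with weights $(w_0,u)$. Define
$$b=\frac{\langle u,W\rangle}k,\qquad\xi_j=\langle u,g_j'\rangle-b\,\mathbf 1\{j\le k\},\qquad R=\sum_{j\le N_3}\xi_j^2-2\sum_{k<j\le N_3}\xi_j.$$
Note that $\sum_{j\le k}\xi_j=0$.

Condition on $W$ and on all randomness other than the $g_j'$. This determines $h$. Each $g_j'$ still has independent coordinates of variance at most $1/(4d)$. Its mean is $W/k$ if $j\le k$ and zero otherwise. Hence $\mathbb E\xi_j^2\le\omega$, and the $\xi_j$ with $j>k$ are independent and centered. It follows that
$$\mathbb E|R|\le N\omega+2\sqrt{N\omega}\le2N\omega+1.$$
By Markov's inequality, we can add the condition $R\le40N\omega+20$ to our event and keep probability at least $0.4$.

**The single-level rule.** On this event, suppose all three outputs have excess risk at most $\varepsilon=10^{-5}\rho$. Then $h$ uses map 1, and the outputs $h_\beta'$ on $S_\beta$ use map 2. For either $\beta$,
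$$\ell_S(h_\beta')-\ell_{S_\beta}(h_\beta')=\beta(N_2-N_1)/N\le0.$$
By (4), we have $a\in[\frac14,\frac34]$, $\omega\le4\varepsilon$ and $(1-w_0)^2\le16\varepsilon$. Therefore $kb=a\|W\|/s$ lies in $[N\rho/36,N\rho/4]$, and $b\le2.5\rho\le1$.

Since $0<a<1$, we can choose $\beta\in\{0,1\}$ with $(\beta-a)\sum_{\text{type }1}\langle u,g_i\rangle\le0$. We bound $N(\ell_{S_\beta}(h)-\ell_S(h))$ by type.

1. By the choice of $\beta$, types 1 and 2 together contribute at most
$$N_1(\beta^2-a^2)+N_2\big((1-\beta)^2-(1-a)^2\big)\le N/8+20\sqrt N.$$
2. Type 3 contributes
$$\sum_{j\le N_3}\big[(1-\langle u,g_j'\rangle)^2-1\big]=-kb(2-b)+R\le-N\rho/36+160N\varepsilon+20.$$
3. Type 4 contributes
$$N_*\big((1-w_0)^2-1\big)\le-N/8+2\eta N+10\sqrt N+16N\varepsilon.$$

Adding these bounds gives
$$\ell_{S_\beta}(h)-\ell_S(h)\le-\frac\rho{36}+\frac\rho{100}+176\varepsilon+\frac{50}{\sqrt N}<0,$$
which contradicts Lemma A.1. The three expected excess risks thus sum to at least $0.4\varepsilon$. Under $\mathcal B_0$, $\mathcal B_1$ or some $\mathcal A_v$, the rule has expected excess risk at least $\varepsilon/8$.

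**The bilevel method.** For either map, the inner problem gives $w_0=n_0/(n_0+\lambda)$, where $n_0$ is binomial with mean at least $n/16$. Since $\lambda\le\sqrt n$, we get $\mathbb E(1-w_0)^2\lesssim1/n$. So under $\mathcal B_\beta$, map 2 has expected excess risk $O(1/n)$.

A ridge prediction is bounded by $\sqrt{n/\lambda}$ and is a continuous function of the Gram matrix of the training and test features. As $d\to\infty$, the pairwise inner products among $v$ and the noise vectors tend to zero in mean square, uniformly in $v$. We may therefore compute as if these vectors were orthogonal. For large $d$, this changes the first two moments of the test loss by an arbitrarily small amount.

In the orthogonal case, fresh noise does not affect a prediction. Under $\mathcal A_v$, each training example of type 1 has a private direction, as in analyses of benign overfitting (Bartlett et al., 2020). Optimizing along it gives
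$$\min_z\ 4\lambda z^2+(a+z)^2=\theta a^2,\qquad\theta=\frac{4\lambda}{1+4\lambda}.$$
Let $n_1,n_2$ be the training counts of types 1 and 2. Then $a$ minimizes $\lambda a^2/s^2+\theta n_1a^2+n_2(1-a)^2$. Using $\lambda/s^2=\tau n/4$ and $\theta+\tau=1+t$, we obtain
$$a=\frac{n_2}{n_2+\theta n_1+\tau n/4},\qquad 2a-1=\frac{(n_2-\frac n4)-\theta(n_1-\frac n4)-\frac{tn}4}{n_2+\theta n_1+\tau n/4}.$$
Since $n_2\ge n/8$ except with probability $O(1/n)$, we have $\mathbb E(a-\frac12)^2\lesssim t^2+1/n$.

In the orthogonal case, all test predictions lie in $[0,1]$, for both maps and all our distributions. Hence for large $d$, Assumption 3.1 holds and Lemma A.2 applies with $M=O(1)$. The bilevel expected excess risk is thus $O(t^2+1/\sqrt n)$, with a constant independent of $\gamma_0$.

By (3), $t^2\le2\gamma_0^{3/2}\rho$. For small enough $\gamma_0$ the gap is therefore at least $\varepsilon/16-O(1/\sqrt n)$, and (3) completes the proof. Setting $N=2n$ gives the square-loss part of Corollary 3.1. ∎

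### A.4 Proof of Theorem 3.3(b)

**The instance.** Return to Setting A.1 and put $\alpha=\rho/16$. Let $\phi_1$ equal $e_j$ on cell $j$ and zero elsewhere. Let $\phi_2$ equal $e_1$ at $Q$ and zero elsewhere. The labels are:

| | cell $j$ | $P$ | $Q$ |
|---|---|---|---|
| $\mathcal A_\sigma$ | $\alpha\sigma_j$ | $\sqrt{1-\alpha^2}$ | $\alpha/\sqrt2$ |
| $\mathcal B$ | a fair sign | $0$ | $\alpha/\sqrt2$ |

Map 1 is better by $\alpha^2/6$ under $\mathcal A_\sigma$, and map 2 is better by $\alpha^2/6$ under $\mathcal B$. Under $\mathcal A_\sigma$, the excess risk of $(w,1)$ is $\|w-\alpha\sigma\|^2/(3m)$.

**The single-level rule.** Couple $S$ and $S'$ as in Section A.2, and let $\Delta$ be the number of inputs in cells minus the number at $P$. By symmetry and Chebyshev's inequality, with probability at least $0.39$ the event of Lemma A.3 holds and $0\le\Delta\le10\sqrt N$.

On this event, suppose the outputs $h$ and $h'$ both have excess risk at most $\alpha^2/3072$. Then $h'$ uses map 2, so
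$$\ell_S(h')-\ell_{S'}(h')=-(1-\alpha^2)\Delta/N\le0.$$
Also $h=(w,1)$ with $\|w-\alpha\sigma\|\le\alpha\sqrt m/32$. By Lemma A.3,
$$\langle w,Z\rangle\ge\alpha\|Z\|_1-\frac{\alpha\sqrt m}{32}\|Z\|_2\ge2N\alpha^2,\qquad\sum_jN_jw_j^2\le N\alpha^2.$$
Dropping the nonnegative loss of $h$ on the cells of $S$ gives
$$\ell_{S'}(h)-\ell_S(h)\le\frac{\Delta+N\alpha^2-2\langle w,Z\rangle+\sum_jN_jw_j^2}N\le\frac{10}{\sqrt N}-2\alpha^2<0,$$
where the last step uses that $\tilde\kappa\sqrt n$ is large. This contradicts Lemma A.1. So on one of the distributions, the expected excess risk is at least $\alpha^2/16000$.

**The bilevel method.** Each inner weight is a label sum divided by $\lambda$ plus the corresponding count. It lies in $[-1,1]$, so Assumption 3.1 holds. Wherever the better map is nonzero, the label is deterministic and at most $\alpha$ in absolute value. With probability at least $1-1/n$, all these inputs appear at least $n/(6m)\ge C_0\lambda/6$ times in $T$. The excess risk of that map is then at most $36\alpha^2/C_0^2$. For large $C_0$, Lemma A.2 gives a gap of at least $\alpha^2/32000-O(1/\sqrt n)$. ∎

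## Appendix B. Upper Bounds

### B.1 An Oracle Inequality for the $\ell_2$ Rule

The two lemmas here are of a standard kind (see Steinwart and Christmann, 2008). We use the following matrix Bernstein inequality.

**Theorem B.1 (Tropp, 2015, Theorem 7.7.1)** *Let $X_i$ be independent centered symmetric matrices with $\lambda_{\max}(X_i)\le b$ and $\sum_i\mathbb EX_i^2\preceq\Gamma$. For $z\ge\sqrt{\|\Gamma\|}+b/3$,*
$$\Pr\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge z\Big)\le\frac{4\operatorname{tr}\Gamma}{\|\Gamma\|}\exp\Big(-\frac{z^2/2}{\|\Gamma\|+bz/3}\Big).$$

**Lemma B.1** *For the square loss, let $U\sim\mathcal D^k$ with $k\le N$, and let $\eta\in(0,1]$. With probability at least $1-N^{-2}$, every $h=(w,c)$ satisfies*
$$|\ell_U(h)-\ell_{\mathcal D}(h)|\le\eta\,\ell_{\mathcal D}(h)+\frac{100L}{\eta k}(\|w\|^2+1).$$

**Proof** Fix $c$. Let $\psi_i=(\phi_c(x_i),y_i)$, $M=\mathbb E\psi_i\psi_i^\top$, $\theta=100L/(\eta^2k)$ and $u_i=(M+\theta I)^{-1/2}\psi_i$. Then $\|u_i\|^2\le2/\theta$ and $\mathbb Eu_iu_i^\top\preceq I$.

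Apply Theorem B.1 to $\pm(u_iu_i^\top-\mathbb Eu_iu_i^\top)$ with
$$b=\frac2\theta,\qquad\Gamma=\frac{2k}\theta\big(\mathbb Eu_1u_1^\top+e_1e_1^\top\big),\qquad z=\eta k.$$
Here $2k/\theta\le\|\Gamma\|\le4k/\theta$ and $\operatorname{tr}\Gamma/\|\Gamma\|\le1+2/\theta\le N$. The condition on $z$ holds because $L\ge1$. Except with probability $8Ne^{-10L}$, we obtain
$$\pm\Big(\frac1k\sum_i\psi_i\psi_i^\top-M\Big)\preceq\eta(M+\theta I).$$
Evaluate these quadratic forms at $(w,-1)$ and take a union bound over $c$. ∎

Define $F(\mu)=\inf_{w,c}\{\ell_{\mathcal D}(w,c)+\mu\|w\|^2\}$. Taking $w=0$ shows that $F(\mu)\le1$.

**Lemma B.2** *For either loss and $200L/N\le\mu\le1$, the $\ell_2$ rule satisfies $\mathbb E\ell_{\mathcal D}(\hat h)\le F(\mu)+O(\mu+L/(\mu N))$.*

**Proof** Let $\hat F$ be the minimum of the empirical objective. Then $\hat F\le1$ and $\mathbb E\hat F\le F(\mu)$. Since $\|\hat w\|^2\le1/\mu\le N$, an event of probability $N^{-2}$ contributes $O(1/N)$ to the expected risk.

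For the square loss, apply Lemma B.1 to $S$ with $\eta=100L/(\mu N)\le\frac12$. It gives $(1-\eta)\ell_{\mathcal D}(\hat h)\le\hat F+\mu$, and hence $\ell_{\mathcal D}(\hat h)\le\hat F+\mu+4\eta$.

For the hinge loss, symmetrization, contraction and McDiarmid's inequality give
$$\sup_{\|w\|\le r}\big(\ell_{\mathcal D}(w,c)-\ell_S(w,c)\big)\le\frac{2r}{\sqrt N}+r\sqrt{\frac{6L}N}$$
for all $c$ and all $r\in\{1,\dots,N\}$, with probability at least $1-N^{-2}$. On this event,
$$\ell_{\mathcal D}(\hat h)\le\ell_S(\hat h)+5(\|\hat w\|+1)\sqrt{L/N}\le\hat F+\mu+O\big(L/(\mu N)\big).\qquad∎$$

### B.2 Proofs of Theorems 3.1(a) and 3.2(a)

Put $\nu=\lambda/n\le\min\{1,1/\lambda\}$. Comparison with $w=0$ shows that every inner solution has $\nu\|w\|^2\le1$. Therefore, for all $t>0$,
$$F(t\nu)\le\mathbb E\ell_{\mathcal D}(h_{\rm bi})+t.\tag{5}$$
For the square loss we improve on (5) by undoing part of the ridge shrinkage.

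**Lemma B.3** *For the square loss and $0<t\le\frac14$,*
$$F(t\nu)\le\mathbb E\ell_{\mathcal D}(h_{\rm bi})+O(t^2+tL/\lambda)+N^{-2}.$$

**Proof** If $\lambda\le800L$, this follows from (5). Otherwise, work on the event of Lemma B.1 for $T$ with $\eta=400L/\lambda\le\frac12$. The additive term in that lemma is then $\nu(\|w\|^2+1)/4$.

Let $h_{\rm bi}=(w,c)$, and consider the quadratics $q(z)=\ell_{\mathcal D}(zw,c)$ and $\hat q(z)=\ell_T(zw,c)$. Optimality in the inner problem gives
$$\hat q(2)-\hat q(0)=2\hat q'(1)=-4\nu\|w\|^2.$$
In particular $\hat q(2)\le1$, so Lemma B.1 gives $q(2)\le5$. Also $q(0)\le1$. Applying that lemma at $0$ and at $2w$,
$$2q'(1)=q(2)-q(0)\le-3\nu\|w\|^2+6\eta+\nu/2.$$
Since $\nu\le\eta$, we get $q'(1)\le-\nu\|w\|^2+4\eta$. The leading coefficient of $q$ is $(q(2)-2q(1)+q(0))/2\le3$. As $(1+4t)^2\le4$, it follows that
$$F(t\nu)\le q(1+4t)+4t\nu\|w\|^2\le q(1)+16\eta t+48t^2.$$
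Take expectations, using $F\le1$ off the event. ∎

We now prove both upper bounds. If the rate in the theorem exceeds $1/200$, take $\mu=1$. Then $\|\hat w\|\le1$ and the gap is at most 4. Otherwise take $\mu=t\nu$, so that $L/(\mu N)=L\kappa/t$. Both choices below satisfy $t\le\frac14$ and $L\kappa/t\le1/200$, so Lemma B.2 applies.

For the hinge loss, let $t=\sqrt{L\kappa}$. By (5), the gap is at most $O(t+L\kappa/t)=O(\sqrt{L\kappa})$.

For the square loss, let $t=\min\{(L\kappa)^{1/3},\sqrt{\lambda\kappa}\}$. By Lemma B.3 and $\mu\le t/\lambda$, the gap is at most a constant times
$$t^2+\frac{tL}\lambda+\frac{L\kappa}t+\frac1{N^2}\lesssim(L\kappa)^{2/3}+L\sqrt{\kappa/\lambda}.\qquad∎$$

### B.3 Input-Dependent Rules

In both proofs below, let $T$ be the first $n$ examples of $S$ and let $U$ be the remaining $N-n\ge N/2$. We run the bilevel method on this $T$, which does not change its expected risk.

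**Proof of Theorem 3.3(a)** We use the fast-rate argument for convex classes (Lee et al., 1998). Let $\mathcal F_c$ consist of the functions $f=\langle w,\phi_c(\cdot)\rangle$ with $w\in\operatorname{span}\{\phi_c(x_i):i\le n\}$ and
$$\|w\|^2\le N,\qquad\frac1n\sum_{i\le n}f(x_i)^2\le4,\qquad\mathbb E_x(|f(x)|-2)_+^4\le(KN)^{-4}.$$
These constraints use no labels, and they define a nonempty compact convex set of weights. The rule is ERM over $\bigcup_c\mathcal F_c$.

The solution $w_c(T)$ lies in the span and satisfies the first two constraints, because its inner objective is at most $n$. By Assumption 3.1, the left side of the third constraint has expectation at most $N^2(KN)^{-10}$. Markov's inequality shows that all $K$ inner solutions are feasible except with probability $N^{-4}$.

Every feasible $f$ has $\ell_T(f)\le9$. Thus the output $\hat f$ satisfies
$$\ell_U(\hat f)\le\ell_U(f)+18n/N\quad\text{for every feasible }f.\tag{6}$$

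Condition on $T$ and let $f_c$ minimize $\ell_{\mathcal D}$ over $\mathcal F_c$. For $f\in\mathcal F_c$, put $g_f=(f-y)^2-(f_c-y)^2$. Convexity gives $\mathbb Eg_f\ge\mathbb E(f-f_c)^2$. Let $z=(|f|-2)_++(|f_c|-2)_+$. Where $z\le1$ we have $g_f^2\lesssim(f-f_c)^2$, and elsewhere $g_f^2\lesssim z^4$. Hence
$$\mathbb Eg_f^2\lesssim\mathbb Eg_f+N^{-4}.$$

Let $I_c=\mathbf 1\{|f_c(x)|\le3\}$, which vanishes with probability at most $(KN)^{-4}$. Except with probability $N^{-3}$, every $I_c$ equals one throughout $U$. All feasible losses are at most $4N$, so multiplying by $I_c$ changes their expectations by $O(1/N)$.

Since $g_fI_c\ge-16$, the one-sided Bernstein inequality controls its lower tail. Apply it to an $N^{-2}$-net of the feasible weights for each $c$. Each net has size at most $(3N^3)^n$, and the loss is $O(\sqrt N)$-Lipschitz in $w$. Also apply Hoeffding's inequality to $(f_c-y)^2I_c$. With probability $1-O(N^{-2})$, for all $c$ and $f\in\mathcal F_c$,
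$$\ell_U(f)-\ell_U(f_c)\ge\tfrac12\big(\ell_{\mathcal D}(f)-\ell_{\mathcal D}(f_c)\big)-O(nL/N),\qquad|\ell_U(f_c)-\ell_{\mathcal D}(f_c)|\lesssim\sqrt{L/N}.\tag{7}$$

Suppose $\hat f\in\mathcal F_c$. By (6) and (7), we have $\ell_{\mathcal D}(\hat f)\le\ell_{\mathcal D}(f_c)+O(nL/N)$. They also give, for every $c'$,
$$\ell_U(f_c)\le\ell_U(\hat f)+O(nL/N)\le\ell_U(f_{c'})+O(nL/N).$$
Therefore
$$\ell_{\mathcal D}(\hat f)\le\min_{c'}\ell_{\mathcal D}(f_{c'})+O\big(nL/N+\sqrt{L/N}\big).$$
The minimum is at most $\ell_{\mathcal D}(h_{\rm bi})$ when the inner solutions are feasible. The excluded events contribute $O(1/N)$. ∎

**Proof of Proposition 3.1** For each labeling of $x_1,\dots,x_n$, choose a $2\varepsilon$-net of the inner minimizers consisting of at most $e^\Lambda$ such minimizers. Let the rule be ERM over the union $H_0$ of these nets. This set depends only on the inputs and has size at most $|\mathcal Y|^ne^\Lambda$. It contains a hypothesis of risk at most $\ell_{\mathcal D}(h_{\rm bi})+2\varepsilon$.

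The output minimizes $\ell_U$ over $H_0$ to within $2Bn/N$. Given $T$, Hoeffding's inequality and a union bound give
$$\mathbb E\max_{h\in H_0}|\ell_U(h)-\ell_{\mathcal D}(h)|\lesssim B\sqrt{(n\log|\mathcal Y|+\Lambda)/N}.$$
Since $n/N\le\sqrt{n/N}$, the claim follows. ∎
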